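# Certificates of Non-Membership for Functions Far from Read-Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be a finite basis containing $\{\&,\vee,\neg\}$. Chistikov, Fedorova, and Voronenko showed that polynomially many values of an $n$-variable function may be needed to prove that it is not read-once over $B$. Their hard function differs from a constant on only two strings. We determine how far the bounds improve for functions that differ from every read-once function on at least an $\varepsilon$ fraction of strings, where $2^{-n}\le\varepsilon\le\varepsilon_0(B)$. The worst-case certificate size then lies between the unrestricted worst-case sizes for $c\log(n/\varepsilon)$ and for $C\log(n/\varepsilon)$ variables. For the binary basis it is $\Theta(\log(n/\varepsilon))$. The lower bound is an explicit construction. The upper bound follows from a structural theorem: if all projections of a function on at most $k$ variables are read-once over $B$, then the function is within distance $O(n^3)\cdot2^{-\Omega(k)}$ of a read-once function over $B$.

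**Keywords:** certificate of non-membership, read-once function, forbidden projection, concentration of measure.

## 1 Introduction

Alice wants to convince Bob that a function $f\colon\{0,1\}^n\to\{0,1\}$ is not read-once by showing him a few entries of its truth table. Over the binary basis she may need linearly many entries, and over larger bases more [4]. The function responsible is $h_{\mathsf t}^{(n)}=x_1\dots x_n\vee\overline x_1\dots\overline x_n$, which becomes constant once two entries are changed. Suppose instead that a fixed fraction of the table must be changed to make $f$ read-once. Does Alice's task become easier, and by how much?

We answer this question for every finite basis $B$ that contains $B_0=\{\&,\vee,\neg\}$. Write $M_B(n)$ for the number of entries Alice needs in the worst case. Write $M_B(n,\varepsilon)$ for the same quantity over functions at distance at least $\varepsilon$ from all read-once functions.

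**Related work.** Chistikov, Fedorova, and Voronenko [4] proved that $M_{B_0}(n)=6$ for $n\ge3$. For $B^{(s)}=B_0\cup\{h_{\mathsf t}^{(s)}\}$ they proved $M_{B^{(s)}}(n)=\Omega(n^{s-1})$, and for the binary basis $B^{(2)}$ they proved $n-1\le M_{B^{(2)}}(n)\le2n+3$. They also observed that $M_B(n)$ is always polynomially bounded, by the learning results of [2, 5]. Voronenko and Kaftan [13] gave the bound $O(n^l)$ for the basis of all $l$-variable functions, and Kaftan [6] studied lower bounds for other extensions of $B_0$. All these results concern the worst case over all read-many functions. We know of no earlier bound that benefits from distance.

Small projections alone cannot decide membership. Already Stetsenko's list of minimal read-many functions over $B_0$ is infinite [9], and $h_{\mathsf t}^{(n)}$ is minimal read-many over every basis considered here once $n$ is large. In contrast, Volkovich [12] proved that over fields with at least $1.5n^3$ elements, a multilinear polynomial is read-once whenever all its three-variable restrictions are. He also showed that there is no such characterization for Boolean formulas.

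Our proofs use the classical theory of disjoint decompositions [1, 7] and Chistikov's theorem on checking tests [3]. One induction step in section 4 is the tensorization argument of Maurey and Talagrand [8, 10]. The construction in section 3 uses an amplifying tree at its fixed point, in the manner of Valiant [11].

**Our contribution.** We prove that, for $2^{-n}\le\varepsilon\le\varepsilon_0(B)$,
$$M_B\bigl(\Omega(\log(n/\varepsilon))\bigr)\le M_B(n,\varepsilon)\le M_B\bigl(O(\log(n/\varepsilon))\bigr).$$
For the binary basis this gives $\Theta(\log(n/\varepsilon))$, which recovers the linear bound of [4] at $\varepsilon=2^{-n}$ and is logarithmic for small constant $\varepsilon$. The upper bound holds because every $\varepsilon$-far function has a read-many projection on $O(\log(n/\varepsilon))$ variables. This order is optimal for every basis considered.

Section 3 states these results and proves the lower bounds. Section 4 proves a concentration inequality for read-once functions that does not depend on the number of variables. Section 5 describes a function with read-once small projections by many local read-once models. Section 6 shows that almost all these models coincide after pruning.

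## 2 Definitions and Notation

Throughout, $B\supseteq B_0$ is a finite basis and $l\ge3$ bounds the arities of its functions. Constants may depend on $B$ and $l$. Logarithms are binary, and random strings are uniform.

A function is *read-once* over $B$ if it is constant or is expressed by a formula over $B$ and constants in which no variable is repeated. Otherwise it is *read-many*. "Read-once" with no basis named refers to the basis of all functions of at most $l$ variables.

A *certificate* for a read-many $f$ is a set of strings on which no read-once function over $B$ agrees with $f$. Its least size is $M_B(f)$. The *distance* between $f$ and $g$ is $\Pr[f\ne g]$, and $f$ is *$\varepsilon$-far* if its distance from every read-once function over $B$ is at least $\varepsilon$. Thus $M_B(n)$ and $M_B(n,\varepsilon)$ are the maxima of $M_B(f)$ over read-many and over $\varepsilon$-far functions of $n$ variables; an empty maximum is $0$. Adding irrelevant variables changes neither $M_B(f)$ nor the distance from the class. A certificate for a projection of $f$ is a certificate for $f$.

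**Subcubes.** For a subcube $W$, let $\operatorname{var}W$ be its set of free variables, and let $f|W$ be the projection of $f$ on $W$. We write $W+Z$ for the subcube obtained by also freeing the variables in $Z$. Strings are subcubes of dimension $0$, and the functions $f|(x+Z)$ are the projections *through* $x$. We identify functions that differ only in irrelevant variables.

A subcube $W$ is *full* for $f$ if $f|W$ depends on all of $\operatorname{var}W$. If $W+Y$ and $W+Z$ are full, so is $W+Y+Z$. We use the following result.

**Theorem A** (Chistikov [3]). *Let $h$ be read-once and depend on all its $n\ge l$ variables. For each $l$-element set that is the set of free variables of some full subcube, choose one such subcube. Then no other read-once function of these $n$ variables agrees with $h$ on all the chosen subcubes.*

**Modules.** A nonempty set $M$ of relevant variables of $h$ is a *module* if $h$ depends on these variables only through a single Boolean function $h_M$ of them. This function is unique up to negation. Single variables and the set of all relevant variables are the *trivial* modules. We use these standard facts [1, 7].

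- A nonempty intersection of modules is a module. The modules inside $M$ are those of $h_M$.
- If $W$ is full and $M$ meets $\operatorname{var}W$, then the *trace* $M\cap\operatorname{var}W$ is a module of $h|W$. Its function is the corresponding projection of $h_M$.
- Call a module a *node* if it is nested with or disjoint from every other module. The nodes form a tree. The function of an internal node is obtained from those of its children by a gate. This gate is either *prime* (of arity at least 3, with only trivial modules) or *associative* (a conjunction or a parity, up to negations).
- This tree is the unique representation by such gates in which no associative gate can be merged with its parent. The modules are the nodes and the unions of children of an associative node. The function $h$ is read-once if and only if all prime gates have arity at most $l$.

A *flipping set* of $M$ at $x$ is a set of variables whose inversion changes $h_M(x)$. Its least size is the *flip distance* of $M$ at $x$. If $Z$ is a smallest flipping set, then $x+Z$ is full for $h_M$.

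## 3 Certificates for far functions

Put $\varepsilon_0=4^{-l}/10$ and $\lambda=\log(n/\varepsilon)$.

**Theorem 1.** *There is a constant $C$ such that, for all $n\ge2$ and $2^{-n}\le\varepsilon\le\varepsilon_0$,*
$$M_B(\lfloor\lambda/24\rfloor)\le M_B(n,\varepsilon)\le M_B(\lceil C\lambda\rceil).$$

**Corollary.** *As $n\to\infty$, uniformly in this range of $\varepsilon$, we have $M_{B^{(2)}}(n,\varepsilon)=\Theta(\lambda)$ and $M_{B^{(s)}}(n,\varepsilon)=\Omega(\lambda^{s-1})$ for fixed $s$. For every $B$ we have $M_B(n,\varepsilon)\le\lambda^{O(1)}$.*

The corollary follows by substituting the bounds of [4] quoted above. Theorem 1 rests on the next two theorems. A read-many function is *minimal* if fixing any one variable makes it read-once over $B$.

**Theorem 2.** *There are constants $c_1,c_2>0$ with the following property. If all projections of an $n$-variable function $f$ on subcubes of dimension at most $k$ are read-once over $B$, then $f$ is within distance $c_1n^32^{-c_2k}$ of a read-once function over $B$.*

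**Theorem 3.** *Let $h$ be a minimal read-many function of $m$ variables over $B$. There is an $\varepsilon_0$-far function $f$ of at most $2^{12m}$ variables such that $M_B(f)\ge M_B(h)$ and all projections of $f$ on fewer than $m$ variables are read-once over $B$.*

*Proof (of Theorem 1).* By Theorem 2, an $\varepsilon$-far function has a read-many projection on at most $\lceil C\lambda\rceil$ variables. This gives the upper bound.

For the lower bound, let $m_0=\lfloor\lambda/24\rfloor\le n$ and assume $M_B(m_0)>0$. Passing to projections, choose a minimal read-many $h$ of at most $m_0$ variables with $M_B(h)\ge M_B(m_0)$. If $\varepsilon\le2^{-m_0}$, then $h$ itself is $\varepsilon$-far. Otherwise $24m_0\le\log n+m_0$, so $2^{12m_0}\le n$ and Theorem 3 applies. □

*Remark.* If $m_0>l$, the same argument applies to $h=h_{\mathsf t}^{(m_0)}$, which is prime and whose proper projections are conjunctions or constants. It gives an $\varepsilon$-far function with no read-many projection on fewer than $m_0$ variables. So the order $\log(n/\varepsilon)$ obtained from Theorem 2 is optimal for every $B$.

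*Proof (of Theorem 3).* We have $m\ge2$. The function $h$ has only trivial modules, since otherwise it would be a read-once composition of two of its proper projections.

*Construction.* Put $D=4m+10$. Take a complete binary tree of NAND gates of depth $D$, and feed its $j$th leaf with
$$u_j=(h(x^j)\,\&\,a_j)\vee b_j.$$
Here $x^j$ is a block of $m$ variables, $a_j$ is a variable, and the $b_j$ are copies of a read-once function over $B_0$ of $2D+10$ variables. All these variables are distinct. The resulting function $f$ has $2^{4m+10}(9m+31)\le2^{12m}$ variables.

Chains of conjunctions and disjunctions on $t$ variables realize every odd multiple of $2^{-t}$ as a probability. We can therefore put $\Pr[u_j=1]$ within $4^{-D}/1000$ of $(\sqrt5-1)/2$, the fixed point of $p\mapsto1-p^2$. This map at most doubles distances. Hence at each height $e$ of the tree, the value is 1 with probability $p_e\in[0.6,0.64]$. Also $\sigma=\Pr[a_j=1,\ b_j=0]\ge1/6$.

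Given fewer than $M_B(h)$ strings, replace each copy of $h$ by a read-once function over $B$ that agrees with it on these strings. This shows that $M_B(f)\ge M_B(h)$. A projection on fewer than $m$ variables fixes a variable in every block, so it is read-once over $B$.

*Distance.* Let $g$ be read-once over $B$, and put $K=\min(2^l,2^m)$. We claim that for each $j$ there is a set $A_j$ of $K$ assignments to $x^j$ on which no projection of $g$ on this block agrees with $h$ or with $\overline h$.

If $m\le l$, take all assignments. Otherwise write $g$ as a read-once formula with gates of arity at most $l$ that mentions all of $x^j$. Choose a lowest gate with at least two variables of $x^j$ below it. These variables form a set $M$ with $2\le|M|\le l<m$, and every projection of $g$ on the block depends on $M$ through one bit. But $M$ is not a module of $h$. So three assignments to $M$ give different subfunctions of $h$, and two assignments to the rest of the block distinguish all three. These six strings, padded to $K$, prove the claim.

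Let $E_j$ be the event that $a_j=1$, $b_j=0$, and all siblings along the path from leaf $j$ to the root equal 1. This event is independent of $x^j$, and on it the projection of $f$ on the block is $h$ or $\overline h$. Let $N$ count the indices $j$ for which $E_j$ holds and $x^j\in A_j$. Then
$$\mu=\mathbf EN=2^DK2^{-m}\sigma\prod_{e<D}p_e\ge1.2^D2^{-m}/6\ge1.$$
By the claim, $\mathbf E[N\cdot\mathbf 1_{f\ne g}]\ge\mu/K$.

Suppose two leaves have their least common ancestor at height $d$. Consider only their conditions inside the two child subtrees and above that ancestor. These conditions are independent, so both leaves are counted with probability at most $(\mu2^{-D})^2\,0.6^{-(D-d+2)}$. There are $2^{D+d-1}$ such ordered pairs. Hence
$$\mathbf EN^2\le\mu+\frac{\mu^2}{0.72}\sum_{d\le D}1.2^{-(D-d)}\le10\mu^2.$$
The Cauchy–Schwarz inequality gives $\Pr[f\ne g]\ge1/(10K^2)\ge\varepsilon_0$. □

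The next three sections prove Theorem 2.

## 4 Flipping the value of a read-once function

For a function $h$, let $d_h(x)$ be the Hamming distance from $x$ to $h^{-1}(1)$. Write $p=\Pr[h=1]$ and $q=1-p$. For the majority function, $d_h$ is often of order $\sqrt n$. For read-once functions it is much smaller.

**Theorem 4.** *There is a constant $\Lambda>1$, depending only on $l$, such that $\mathbf E\,\Lambda^{d_h}\le1/p$ for every read-once $h\not\equiv0$.*

Both lemmas below use induction on the number of relevant variables. In the induction step we write $h=\gamma(h_1,\dots,h_m)$, where $2\le m\le l$, the gate $\gamma$ depends on all its inputs, and the $h_j$ are nonconstant read-once functions of disjoint sets of variables. Put $\kappa=1/l$.

**Lemma 1.** *Every read-once $h$ satisfies $\Pr[d_h=1]\ge\kappa pq$.*

*Proof.* Constants and literals are immediate. Let $y$ be the random vector of values of the $h_j$, and let $\mathcal L_j\gamma=\gamma-\mathbf E_j\gamma$, where $\mathbf E_j$ averages over $y_j$. Then $\alpha_j=|\mathcal L_j\gamma(y)|$ equals $\Pr[h_j\ne y_j]$ if $\gamma$ is sensitive to input $j$ at $y$, and is $0$ otherwise.

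Given $y$, the functions $h_j$ have flip distance 1 independently, with probabilities at least $\kappa\Pr[h_j\ne y_j]$ by induction. So when $\gamma(y)=0$,
$$\Pr[d_h=1\mid y]\ge\kappa\sum_j\alpha_j-\kappa^2\sum_{i<j}\alpha_i\alpha_j.$$
Let $w_S$ be the squared Fourier coefficients of $\gamma$ under the product distribution of $y$. At any $y$ the nonzero values $\mathcal L_j\gamma(y)$ have the same sign. Therefore
$$\mathbf E[\mathbf 1_{\gamma=0}\alpha_j]=\mathbf E[\gamma\,\mathcal L_j\gamma]=\sum_{S\ni j}w_S,\qquad \mathbf E[\alpha_i\alpha_j]=\sum_{S\ni i,j}w_S.$$
It follows that $\Pr[d_h=1]\ge\kappa\sum_Sw_S\bigl(|S|-\kappa\binom{|S|}2\bigr)\ge\kappa\sum_{S\ne\varnothing}w_S=\kappa pq$. □

**Lemma 2.** *Let $\delta>0$ be small enough in terms of $l$, and put $\Lambda=1+\delta/2$. For every read-once $h$ and every $L\ge1+\delta$, the variable $Y=\min(L,\Lambda^{d_h})$ satisfies $\mathbf EY\le1/w$, where $w=p+q/L$.*

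*Proof.* Constants and literals are checked directly. Put $L_0=1+\kappa/2$. If $L\le L_0$, Lemma 1 gives
$$\mathbf EY\le p+qL-\kappa pq(L-\Lambda)\le p+qL-pq(L-1)^2\le1/w.$$

Now let $L>L_0$. For an index $j$ and a bit $b$, put $\pi_b=\Pr[h_j=b]$. Let $p_b,w_b,Y_b$ be the quantities $p,w,Y$ for the function obtained by replacing $h_j$ with $b$. Then $w=\pi_0w_0+\pi_1w_1$, and $\mathbf EY_b\le1/w_b$ by induction. The first two cases below are understood up to negating $h_j$.

*Case 1: $w_1\ge(1+\delta)w_0$ for some $j$.* We have $Y\le\Lambda^{d_{h_j}}Y_1$ always, and $Y\le Y_0$ when $h_j=0$. Condition on the variables of $h_j$, and then apply the induction hypothesis to $h_j$:
$$\mathbf EY\le\frac1{w_1}\mathbf E\min\Bigl(\frac{w_1}{w_0},\Lambda^{d_{h_j}}\Bigr)\le\frac1{\pi_1w_1+\pi_0w_0}=\frac1w.$$

In the remaining cases $|w_1-w_0|\le\delta w$ for every $j$. Let $Y^{(j)}$ equal $Y_b$ when $h_j=b$. Then $Y\le Y^{(j)}$ and $\mathbf EY^{(j)}\le1/w+e_j$, where
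$$e_j=\frac{\pi_0}{w_0}+\frac{\pi_1}{w_1}-\frac1w=\frac{\pi_0\pi_1(w_1-w_0)^2}{w\,w_0w_1}\le\frac{\delta\pi_0\pi_1|w_1-w_0|}{w_0w_1}.\tag{1}$$

*Case 2: $p_1\ge2p_0$ for some $j$.* Then $w_1-w_0\ge p_1(1-1/L_0)/2\ge\delta p_1$. By Lemma 1, the event $d_{h_j}=1$ has probability at least $\kappa\pi_0\pi_1$. On this event we flip $h_j$ and use the induction hypothesis with $L/\Lambda$ in place of $L$. The conditional mean of $Y$ is then at most
$$\frac1{p_1/\Lambda+(1-p_1)/L}\le\frac1{w_1-\delta p_1/2}\le\frac2{w_0+w_1}.$$
Using this in place of $1/w_0$ lowers the bound $1/w+e_j$ by at least $\kappa\pi_0\pi_1(w_1-w_0)/(2w_0w_1)$. By (1), this is at least $e_j$.

*Case 3: for every $j$, the numbers $p_0,p_1$ differ by a factor less than 2.* The likeliest $a\in\gamma^{-1}(1)$ has probability at least $2^{-l}p$ and at most $2p\Pr[h_j=a_j]$. So $\Pr[h_j=a_j]\ge\eta=2^{-l-1}$ for all $j$, and $p\ge\eta^l$. Since $w_b\ge p/2$ and $\pi_0\pi_1|w_1-w_0|\le q$, inequality (1) gives $e_j=O(\delta)q$.

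Suppose $\mathbf EY>1/w$, so that $\mathbf E(Y^{(j)}-Y)\le e_j$ for all $j$. For $j=1,\dots,m$ in turn, if $h_j\ne a_j$, resample its variables conditionally on $h_j\ne a_j$ and on flip distance 1. By Lemma 1, every intermediate distribution has density at most $(\kappa\eta)^{-l}$. Step $j$ leaves $Y^{(j)}$ unchanged, so it lowers the mean of $Y$ by at most $(\kappa\eta)^{-l}e_j$.

At the end $d_h\le l$ always, and $d_h=0$ with probability $p$. Thus $\mathbf EY\le1+O(\delta)q$. But $1/w\ge1+(1-1/L_0)q$, which is a contradiction for small $\delta$. □

Theorem 4 follows from Lemma 2 as $L\to\infty$.

## 5 Local models

Fix an integer $R\ge1$. A *cell* of $f$ is a full subcube of dimension between 1 and $R$. Let $\Omega_R(f,x)$ consist of $x$ and all strings reachable from it by repeatedly moving within a cell.

A function $g$ is an *$R$-model* of $f$ at $x$ if it agrees with $f$ on the Hamming balls of radius $R$ around all strings of $\Omega_R(f,x)$. In that case $\Omega_R(g,x)=\Omega_R(f,x)$, and $g$ is an $R$-model at every string of this set.

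**Theorem 5.** *If all projections of $f$ on at most $20lR$ variables are read-once, then $f$ has a read-once $R$-model at every string.*

Before proving this, we isolate the part of a model that $f$ determines. For $r\ge1$, a string is *$r$-loose* for $h$ if every module of $h$ has flip distance at most $r$ there. A set $Q$ of variables is *$r$-loose* at $x$ if $x+Q$ is full and $x$ is $r$-loose for $h|(x+Q)$.

Taking traces shows that a union of $r$-loose sets is $r$-loose. So there is a largest one. We call it, and also the projection on it through $x$, the *$r$-core* of $h$ at $x$.

**Lemma 3.**

*(a) If a module $M$ meets the $r$-core of $h$ at $x$, then their intersection is the $r$-core of $h_M$ at $x$.*

*(b) If $x$ and $y$ differ only within a set that is $r$-loose at both, then the $r$-cores at $x$ and $y$ coincide.*

*(c) Let $x,y$ differ only in the variable $i$, and let $Q^*$ be the $(r+1)$-core at $x$. Then the $r$-core at $y$ lies in $Q^*$. If $i\notin Q^*$, the $r$-cores at $x$ and $y$ coincide.*

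*(d) If $x$ is $r$-loose for functions $h_1,\dots,h_m$ of disjoint sets of variables, then it is $mr$-loose for $\gamma(h_1,\dots,h_m)$, for any $\gamma$.*

*Proof.* (a) The intersection is $r$-loose for $h_M$. Conversely, adding the core of $h_M$ to the core of $h$ gives a full subcube. Each of its modules either meets the core of $h$ or is a module of the core of $h_M$, so the union is $r$-loose.

(b) Consider the core at either string. Its modules that meet the given set have flip distance at most $r$ at both strings. The other modules do not distinguish $x$ from $y$.

(c) Let $Q$ be $r$-loose at $x$ or at $y$. If $i$ is relevant on $x+Q+\{i\}$, then $Q\cup\{i\}$ is $(r+1)$-loose at $x$. Otherwise the projections on $x+Q$ and $y+Q$ coincide, and $Q$ is $r$-loose at both strings.

(d) A module splits into at most $m$ modules of the $h_j$, and its function is a function of theirs. Each of them can be flipped at cost at most $r$. □

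**Lemma 4.** *Let $l\le r$ and $lr\le R$.*

*(a) If a read-once $h$ depends on all its variables, then all its $r$-loose strings lie in one set $\Omega_R(h,x)$.*

*(b) All read-once $R$-models of $f$ at $x$ have the same $r$-core at $x$. If all projections of $f$ on at most $l$ variables are read-once over $B$, then so is this core.*

*(c) An $(R+1)$-model at $x$ is an $R$-model at every neighbour of $x$.*

*Proof.* (a) Use induction with $h=\gamma(h_1,\dots,h_m)$. Start from a string that is $r$-loose for each $h_j$. Smallest flipping sets of all the $h_j$ together span a cell. Within it, set $h_2,\dots,h_m$ so that $\gamma$ depends on its first input. Cells of $h_1$ are now cells of $h$, so we can move the variables of $h_1$ to any $r$-loose position. A cell of the first kind then restores the other variables. Treat each $h_j$ in this way.

(b) Let $g,g'$ be models, and let $h$ be the $r$-core of $g$, on the subcube $W$. By (a), the functions $g'$, $f$ and $h$ agree on all $r$-loose strings of $h$ in $W$.

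Among the full subcubes of $h$ with a given set $S$ of at most $l$ free variables, take one nearest to $x$. We check that all its strings are $r$-loose. A module that meets $S$ has flip distance at most $l$. A module disjoint from $S$ either has its variables set as in $x$, or is flipped by restoring one of them, since otherwise a nearer subcube would be full.

Hence $g'|W=h$, by Theorem A, or directly if $\dim W\le l$. So the core of $g$ is $r$-loose for $g'$, and the first assertion follows by symmetry.

Each prime gate of $h$ appears, up to negations, on any full subcube with one free variable under each of its children. A two-variable parity appears in the same way if $h$ has a parity gate. By the above, these functions are projections of $f$ up to negations. As $B\supseteq B_0$, the second assertion follows.

(c) Let $u^i$ denote $u$ with the variable $i$ inverted. We show that $u$ or $u^i$ lies in $\Omega_{R+1}(f,x)$ for every $u\in\Omega_R(f,x^i)$; this suffices. Consider a move within a cell $u+Z$. If $i$ is relevant on $u+Z+\{i\}$, this subcube is full and has dimension at most $R+1$. Otherwise $u^i+Z$ is also a cell. In both cases the property is preserved. □

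We now turn to Theorem 5. The plan is to find a top gate near $x$, to show that its inputs move independently, and to use induction on each input.

Call a full subcube of dimension at most $20lR$ a *window*. The modules and nodes of a window $W$ are those of $f|W$. We say that $W'$ *extends* $W$, and write $W\le W'$, if $W\subseteq W'$ and every module of $W'$ disjoint from $\operatorname{var}W$ has flip distance at most $R$ on $W$. The following rules are immediate from the facts on traces.

- The relation $\le$ is transitive.
- If $W\subseteq W'$ are windows whose dimensions differ by at most $R$, then $W\le W'$.
- If $W\le W''$, then $W''$ extends every window between $W$ and $W''$.
- The *join* $W+Y+Z$ of two extensions $W+Y$ and $W+Z$ of $W$ extends all three, provided that its dimension is at most $20lR$.

All joins taken below have dimension at most $16lR$.

**Lemma 5.** *Let $W\le W'$, and let $v$ be a node of $W'$ that meets $\operatorname{var}W$. There is a window $X$ with $W\le X\le W'$ and $\dim X\le\dim W+2lR$ such that:*

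- *the trace of $v$ is a node of $X$, and is the root only if $v$ is the root;*
- *if $v$ is internal, then $\operatorname{var}X$ meets at least two of its children;*
- *if $v$ is prime, so is its trace, whose children are the traces of the children of $v$.*

*Proof.* We *complete* an internal node that meets the current window as follows. If it is prime, free a smallest flipping set in each child not yet met. If it is associative and only one child is met, do so in one further child.

Each of these sets has at most $R$ variables, and the result is full. The node keeps its gate, so a module disjoint from the previous window lies within one of the new sets. Thus the result is an extension.

Complete $v$ if it is internal, and then its parent if it has one. Their gates cannot be merged in $W'$, so they cannot be merged in $X$. □

Call a window $W$ *top* if, in every extension of $W$, the set $\operatorname{var}W$ meets at least two children of the root, and meets all of them when the root is prime. It suffices to check extensions with at most $2lR$ new variables: if the condition fails, apply Lemma 5 to the child containing $\operatorname{var}W$ or to the prime root.

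**Lemma 6.** *Let $P$ be a cell and $i\in\operatorname{var}P$. Suppose that some extension of $P$ of dimension at most $3lR$ has a free variable other than $i$. Then $P$ has a top extension of dimension at most $5lR$.*

*Proof.* Let $U$ be the set of all such variables. For each $j\in U$ fix an extension $X_j$ of $P$ of dimension at most $3lR$ in which $j$ is free.

Let $[i,j]_W$ be the smallest module of $W$ containing $i$ and $j$. It is either a prime node or the union of two children of an associative node. Its *branches* are all its children in the first case, and these two children in the second. If $W\subseteq W'$, then $[i,j]_W\subseteq[i,j]_{W'}$. Moreover, no branch in $W'$ meets two branches in $W$, because its trace would then contain both $i$ and $j$. So the number of branches does not decrease as the window grows.

For $j,t\in U$, write $j\preceq t$ if $j\in[i,t]_W$ for some extension $W$ of $P$ containing $X_j$ and $X_t$. Such a $W$ can be chosen of dimension at most $8lR$. To see this, apply Lemma 5 to the join of $X_j$ and $X_t$, taking for $v$ the prime node $[i,t]_W$ or else the branch containing $j$. Joining two such windows shows that $\preceq$ is transitive.

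Choose $j$ maximal, so that $j\preceq t$ implies $t\preceq j$. Choose an extension $W_0$ of $X_j$ in which $[i,j]$ has as many branches as possible. By Lemma 5 we may assume that $\dim W_0\le5lR$. We show that $W_0$ is top.

Let $W\ge W_0$ have at most $2lR$ new variables, and let $v$ be the least common ancestor of $i$ and $j$ in $W$. Suppose that $v$ is not the root. Lemma 5, applied to $P\le W$ and the root, gives a variable $t\in U\cap\operatorname{var}W$ outside $v$. Then $j\in[i,t]_W$, so $j\preceq t$ and hence $t\preceq j$.

Join $W$ with a small window witnessing $t\preceq j$. In the join, $t$ belongs to a branch of $[i,j]$. This branch cannot meet the node $v$: its trace on $W$ would then contain $v$, and hence both $i$ and $j$. So the join has more branches than $W_0$, a contradiction.

Thus $v$ is the root, and $\operatorname{var}W_0$ meets two of its children. If $v$ is prime, then $W$ and $W_0$ have equally many branches, so $\operatorname{var}W_0$ meets all the children. □

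Extensions of a top window are top. If $W$ is top and $W\le W'$, then their roots are both prime or both associative, and each child of the root of $W$ lies in a child of the root of $W'$. In the prime case the children correspond one to one. Associative children can be grouped together in an extension, which the next lemma takes into account.

**Lemma 7.** *For a top window $W$ of dimension at most $5lR$, call two variables equivalent if they lie in the same child of the root in some extension of $W$. This is an equivalence relation with at least two classes. It is preserved under restriction from one such window to another that it extends. If $W_0\le W$ and $\operatorname{var}W_0$ meets at least two classes of $W$, and all of them in the prime case, then $W_0$ is top.*

*Proof.* Fix a variable $i$, and consider the traces on $W$ of the child of the root containing $i$, over all extensions. By Lemma 5, each is contained in one obtained with at most $2lR$ new variables. Taking joins shows that there is a largest trace. It consists of the variables equivalent to $i$, and it is a proper subset of $\operatorname{var}W$ because $W$ is top. These largest traces partition $\operatorname{var}W$.

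Let $W\le W'$. Equivalence in $W'$ implies equivalence in $W$ by transitivity of $\le$. The converse follows by joining $W'$ with a small extension of $W$ that witnesses the equivalence.

Finally, let $X\ge W_0$ have at most $2lR$ new variables. In the join of $X$ and $W$, the set $\operatorname{var}W_0$ meets two children of the root, and all of them in the prime case. The same then holds in $X$. □

A *labelling* of such a top window $W$ is an ordered partition of $\operatorname{var}W$ into *parts*, together with a representation
$$f|W=\gamma(\varphi_1,\dots,\varphi_m),\qquad 2\le m\le l,$$
where $\varphi_c$ is a function of part $c$. In the prime case the parts are the classes. In the associative case they are one class and the union of the others.

By Lemma 7, a labelling passes uniquely to extensions of dimension at most $5lR$, and to windows $W_0\le W$ that meet all parts. The gate $\gamma$ stays the same, and each $\varphi_c$ of the smaller window is a projection of that of the larger one.

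*Proof (of Theorem 5).* We use induction on the number of variables. If $x$ lies in no cell, a constant is a model. Otherwise let $P$ be a cell containing $x$. If the hypothesis of Lemma 6 fails, then $P$ has dimension 1, $\Omega_R(f,x)=P$, and a literal is a model.

In the remaining case, label a top extension of $P$ given by Lemma 6. It extends the string $x$, so each part has a smallest flipping set at $x$ of size at most $R$. These sets span a labelled top window $A_0\ni x$.

Call a labelled top window a *frame* if each of its parts has at most $R$ variables. For a frame $A$, let $P_c$ be its factor on part $c$. A *$c$-addition* to $A$ is a possibly empty set $Z$ of at most $R$ fixed variables such that $A+Z$ is a window in which $Z$ lies in part $c$.

A *$c$-step* chooses a $c$-addition $Z$ and a cell of the function $\varphi_c$ of $A+Z$ that meets $P_c$ and has all of $Z$ free. It replaces $P_c$ by this cell. The result $A'$ is a frame, labelled through $A+Z$. The step is reversible.

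*Steps in different parts are independent.* Let $Y$ be a $d$-addition to $A$, with $d\ne c$. In the labelled window $A+Z+Y$, the sets $Z$ and $Y$ lie in different parts. So they are disjoint, and $Y$ is a $d$-addition to $A'$ with the same function $\varphi_d$. By reversibility, $A$ and $A'$ have exactly the same $d$-additions. A $c$-step and a $d$-step from $A$ commute, since both orders give the same frame, labelled through $A+Z+Y$.

Consequently, in any frame reachable from $A_0$, the factor $P_c$ and the $c$-additions depend only on the $c$-steps performed. Also, sequences of steps for different indices can be combined freely.

Let $V_c$ be the union of the sets $\operatorname{var}P_c\cup Z$ over all reachable frames and their $c$-additions $Z$. The sets $V_c$ are pairwise disjoint. Indeed, if a variable belonged to $V_c$ and $V_d$, combining the two sequences of steps would put it in two parts of one window $A+Z+Y$. From now on we regard $P_c$ as a subcube of $\{0,1\}^{V_c}$.

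*The inputs of the top gate.* Define $f_c$ on $V_c$ by fixing all other variables as in a string of $A_0$ at which $\gamma$ is sensitive to input $c$. Negate it if necessary, so that it agrees with $\varphi_c$ on the initial factor. We claim that for every reachable frame $A$:

$(*)$ The $c$-additions are exactly the sets $Y\subseteq V_c\setminus\operatorname{var}P_c$ with $|Y|\le R$ for which $P_c+Y$ is full for $f_c$. For these sets, the function $\varphi_c$ of $A+Y$ is $f_c|(P_c+Y)$.

We may assume that $A$ was reached by $c$-steps alone. Then every $c$-addition has the stated properties, by the definition of $f_c$. Conversely, if $P_c+Y$ is full for $f_c$, then $A+Y$ is a window. The variables of $Y$ in its part $d\ne c$ form a $d$-addition, so they lie in $V_d$. Hence there are none. This proves $(*)$. In particular, the $c$-steps are exactly the passages between intersecting cells of $f_c$.

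By induction, each $f_c$ has a read-once $R$-model $g_c$ at the restriction of $x$ to $V_c$. We show that $g=\gamma(g_1,\dots,g_m)$ is a model of $f$.

Let $u$ lie in a reachable frame $A$, and let $|Z|\le R$. The variables of $Z\setminus\operatorname{var}A$ that are relevant on $A+Z$ split into $c$-additions. By $(*)$, those in part $c$ are exactly the variables of $Z\setminus\operatorname{var}A$ relevant to $f_c$ on $P_c+(Z\cap V_c)$. Hence $f=\gamma(f_1,\dots,f_m)$ on $A+Z$. Since $u$ restricts to a string of $\Omega_R(f_c,x)$ for each $c$, we get $f=g$ on the ball of radius $R$ around $u$.

Finally, suppose that $u+Z$ is a cell of $f$. Then $Z\subseteq\bigcup_cV_c$, and each nonempty $Z\cap V_c$ spans a cell of $f_c$ that meets $P_c$. So $u+Z$ lies in a reachable frame. Thus the reachable frames cover $\Omega_R(f,x)$. □

## 6 From local models to one function

Let $f$ satisfy the hypothesis of Theorem 2. With $\Lambda$ from Theorem 4, put
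$$r=\lfloor k/(60l^3)\rfloor,\quad\theta=\Lambda^{-r/2},\quad\rho=lr,\quad\rho'=2\rho+2,\quad R=l\rho'.$$
We prove the bound $12\cdot2^ln^3\theta$ on the distance. We may assume that $4n\theta\le1$. Then $r\ge1$ and $k\ge20l(R+1)$, so $f$ has a read-once $(R+1)$-model at every string.

The cores of these models vary from string to string. We remove the variation by discarding nearly constant subfunctions. Call a module *biased* if its function takes some value with probability less than $\theta$. A *pruning step* replaces the function of an inclusion-minimal biased module by its likelier value.

**Lemma 8.** *All maximal sequences of pruning steps from $h$ end in the same projection $\Pi(h)$. For functions of disjoint sets of variables,*
$$\Pi(\gamma(h_1,\dots,h_m))=\Pi(\gamma(\Pi(h_1),\dots,\Pi(h_m))).$$

*Proof.* Steps on disjoint modules commute, or one makes the other module irrelevant. Two overlapping minimal biased modules are unions of unbiased children of one associative node. A parity of unbiased functions is unbiased, so this node is a conjunction. The likelier value of each of the two subconjunctions is 0, so both steps give the same function.

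Pruning is therefore terminating and locally confluent, and uniqueness follows by Newman's lemma. The identity follows by pruning inside the $h_j$ first. □

Call $x$ *typical* for $h$ if $\Pi(h)$ is a projection of $h$ through $x$ and $x$ is $r$-loose for $\Pi(h)$.

**Lemma 9.** *Let $h$ be read-once with $t$ relevant variables. A random string fails to be $r$-loose for $\Pi(h)$ with probability at most $2t\theta$. It fails to be typical for $h$ with probability at most $3t\theta$.*

*Proof.* All modules of $\Pi(h)$ are unbiased. By Theorem 4, each of its at most $t$ internal nodes has flip distance above $r$ with probability at most $2\Lambda^{-r}/\theta=2\theta$. A union of children of an associative node has flip distance at most that of the node or of one of these children. This proves the first bound.

A pruning sequence has at most $t$ steps. If each pruned module takes its likelier value at $x$, then $\Pi(h)$ is a projection through $x$. This fails with probability at most $t\theta$. □

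Let $H_x$ be the $\rho'$-core at $x$ of a read-once $R$-model of $f$ at $x$. By Lemma 4(b), it does not depend on the model and is read-once over $B$. Define
$$T_x=\Pi(\text{the $\rho$-core of $H_x$ at $x$}).$$
This function is also read-once over $B$. We show that it is the same for almost all $x$.

For each nonconstant read-once function $H$, fix one formula. Its leaves are literals of the relevant variables, and its gates have between 2 and $l$ inputs, all relevant. We identify a subformula $v$ with its set of variables, which is a module, and write $H_v$ for its function. For $H=H_x$ put
$$t_v(x)=\Pi(\text{the $\rho$-core of $H_v$ at $x$}).$$
Call $v$ *sound* at $x$ if $t_v(x)$ is a projection of $H_v$ through $x$ and $x$ is $r$-loose for $t_v(x)$.

For a gate $v$ and a set $J$ of its inputs, define the function $s_{v,J}(x)$ as follows. Feed the gate with the function $t_c(x)$ at each input $c\in J$, and with the constant $H_c(x)$ at each other input $c$.

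The string $x$ is *bad at $(v,J)$* if all members of $J$ meet the $(\rho+2)$-core of $H_x$ at $x$ and are sound at $x$, but $x$ is not typical for $s_{v,J}(x)$. It is *bad* if it is bad at some pair.

**Lemma 10.** *If $x$ is not bad, then $T_x(x)=f(x)$. If $x$ and $y$ are neighbours and neither is bad, then $T_x=T_y$.*

*Proof.* Let $G$ be a read-once $(R+1)$-model at $x$. Let $Q$ be its $(\rho+1)$-core at $x$, and put $H=H_x$. By Lemma 4(c), $G$ is an $R$-model at $y$.

If $x$ and $y$ differ outside $Q$, then $T_x=T_y$ by Lemma 3(c). Otherwise $Q$ is $(\rho+2)$-loose at both strings, and $H_y=H$ by Lemma 3(b).

Let $z$ be $x$, or $y$ in the latter case. We prove by induction that every subformula $v$ meeting $Q$ is sound at $z$. For a gate $v$ we also prove
$$t_v(z)=\Pi(s_{v,J}(z)),\tag{2}$$
where $J$ is the set of its inputs that meet $Q$. Leaves are sound.

For a gate $v$, let $J_0$ be the set of inputs that meet the $\rho$-core of $H_v$ at $z$. By Lemma 3(a,c), this core lies in $Q$, so $J_0\subseteq J$. By Lemmas 3(a) and 8, $t_v(z)=\Pi(s_{v,J_0}(z))$.

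The inputs in $J$ are sound. Hence $s_{v,J}(z)$ is a projection of $H_v$ through $z$, and $z$ is $\rho$-loose for it by Lemma 3(d). Its relevant variables therefore lie in the $\rho$-core of $H_v$. So it does not depend on the inputs in $J\setminus J_0$. Fixing their variables as in $z$ shows that $s_{v,J}(z)=s_{v,J_0}(z)$, which proves (2). Since $z$ is not bad, it is typical for $s_{v,J}(z)$, and so $v$ is sound.

Soundness of the whole formula gives $T_x(x)=f(x)$; if $Q$ is empty, this is immediate. When $x$ and $y$ differ within $Q$, the inputs outside $J$ have the same values at both strings. Then (2) gives $t_v(x)=t_v(y)$ by induction, and so $T_x=T_y$. □

A direct union bound over all possible models would be far too weak. Instead, we resample only the variables responsible for a bad string, and show that the model survives.

**Lemma 11.** *A random string is bad with probability at most $6\cdot2^ln^2\theta$.*

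*Proof.* Number the gates of each formula and the inputs of each gate. There are at most $2^ln$ pairs $(v,J)$, so it suffices to prove the bound $6n\theta$ for one pair.

For a string $x$ whose formula contains this pair, let $S_c$ be the set of relevant variables of $t_c(x)$, and put $S=\bigcup_{c\in J}S_c$. The *record* of $x$ consists of $H_x$, the functions $t_c(x)$ for $c\in J$, and the bits of $x$ outside $S$. It determines the subcube $x+S$ and the function $s_{v,J}(x)$.

Let $x$ be bad at $(v,J)$, and put $H=H_x$. Let $x'\in x+S$ be $r$-loose for every $t_c(x)$ with $c\in J$. We claim that $x'$ has the same record as $x$.

Let $Q$ be the $(\rho+2)$-core of $H$ at $x$. It contains $S$ by Lemma 3(a). Consider a module $M$ of $H|(x+Q)$. For each $c\in J$ with $M\cap S_c\ne\varnothing$, the set $M\cap c$ is a module. By soundness, its trace on $S_c$ is a module of $t_c(x)$. So $M\cap c$ has flip distance at most $r$ at $x'$.

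Outside these at most $l$ sets, $x$ and $x'$ agree on $M$. The function of $M$ takes both values within distance $\rho+2$ of $x$. To reproduce either value from $x'$, change at most $\rho+2$ variables outside these sets, and set the function of each $M\cap c$ as required. Thus $M$ has flip distance at most $\rho+2+lr=\rho'$ at $x'$.

So $Q$ is $\rho'$-loose at both $x$ and $x'$. By Lemma 4(a), $x'\in\Omega_R(f,x)$. An $R$-model at $x$ is therefore an $R$-model at $x'$, and Lemma 3(b) gives $H_{x'}=H$. For $c\in J$, the set $S_c$ is $\rho$-loose for $H_c$ at both strings. Lemma 3(b) again gives $t_c(x')=t_c(x)$. This proves the claim.

By Lemma 9, at least a fraction $1-2n\theta\ge1/2$ of the subcube $x+S$ has the record of $x$. The strings with this record that are bad at $(v,J)$ all fail to be typical for one and the same function. By Lemma 9, they form at most a fraction $3n\theta$ of the subcube. Hence they form at most a fraction $6n\theta$ of the strings with this record. Summing over records completes the proof. □

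*Proof (of Theorem 2).* Choose $x$ and $y$ independently at random, and change the bits of $x$ to those of $y$ one position at a time. Each of the $n+1$ strings obtained is uniformly distributed.

By Lemma 11, none of them is bad, except with probability at most $12\cdot2^ln^3\theta$. When none is bad, Lemma 10 gives $T_x(y)=T_y(y)=f(y)$. So for some $x$, the function $T_x$ is within distance $12\cdot2^ln^3\theta$ of $f$. It is read-once over $B$, and $\theta=O(1)\cdot2^{-\Omega(k)}$. □

## 7 Conclusions and open problems

Over every finite basis containing $B_0$, and for $2^{-n}\le\varepsilon\le\varepsilon_0$, the worst-case certificate problem for $\varepsilon$-far functions of $n$ variables reduces in both directions to the unrestricted problem for $\Theta(\log(n/\varepsilon))$ variables. Any future bound on $M_B(n)$ therefore transfers to far functions. Where $M_B(n)$ is known only within polynomial bounds, the gap transfers as well.

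We have not optimized the constants. What is the least $C$ such that every function at a small constant distance has a read-many projection on $(C+o(1))\log n$ variables? It is also open whether Theorem 1 extends to all constant $\varepsilon<1/2$, and to bases without negation.

Finally, our results concern the existence of short certificates. They do not say how many values of $f$ Alice must inspect in order to find one.
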